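# Multi-Objective Causal Bandits with Partially Shared Randomness: Minimal Intervention Space and Its Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal bandit has several rewards, the best trade-offs may require randomized interventions. The minimal family of intervention targets found by Elahi, Ghasemi and Kocaoglu presumes that all intervened variables can be randomized jointly. We ask where one must intervene when each source of randomness, or *coin*, is available only to a prescribed subset of the variables. The causal graph can then supply correlation that the learner cannot produce, and targets that were redundant become indispensable. First, for graphs with terminal reward nodes and arbitrary confounding, we give a necessary and sufficient graphical characterization of the indispensable targets under every arrangement of coins. It also identifies the unique least coordination that matches joint randomization. Second, we locate a sharp computational threshold. Indispensability is decidable in polynomial time if at most one coin is shared. It is coNP-complete with two shared coins, even for two rewards and no confounders. Finally, we show that these targets are exactly the ones needed for sublinear regret under linear constraints. Partial coordination can require exponentially many targets on graphs where full coordination requires one and deterministic play requires two.

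## 1 Introduction

Interventions in healthcare, public policy and networked systems are often carried out by several parties. Each party may be able to randomize its own decision without being able to correlate it with the others. With one reward this is harmless, because some deterministic intervention is optimal. With several rewards, it changes which trade-offs are attainable.

Lee and Bareinboim [6, 7] showed how to read from a causal graph which intervention sets can be optimal for a single reward. Park and Lee [8] treat Markov equivalence, transportability and counterfactual actions. Bhatija et al. [1] introduced possibly Pareto-optimal minimal intervention sets (PPOMISs) for several rewards. The closest work is that of Elahi, Ghasemi and Kocaoglu [3], who characterize PPOMISs for randomized policies. They discard a target by moving the intervention toward the rewards and reproducing the joint distribution that would have arisen there. This step uses a coin seen by all the new targets.

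The gap between joint and independent randomization is familiar in constrained team problems; see Khan and Subramanian [5]. It is also known that parties in a network of independent sources cannot agree on a random bit unless one source reaches all of them [2, 10, 11]. These works do not address the choice of intervention targets. To our knowledge, the dependence of that choice on the pattern of shared randomness has not been studied.

Our contributions are as follows.

- We characterize the minimal intervention space for every coin structure (Theorems 1 and 2). A single global coin gives the family of [3]. We also determine exactly how much coordination is needed to match joint randomization (Corollary 1).
- We give a polynomial-time test when at most one coin is shared, and polynomial-delay enumeration when all coins are private (Theorem 3). Two shared coins make the test coNP-complete (Theorem 4).
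- We show that the resulting family is necessary and sufficient for sublinear constrained regret (Proposition 1). Its size is not monotone in the amount of coordination (Section 7).

## 2 Preliminaries and Problem Setup

A causal graph $\mathcal G$ is a directed acyclic graph on $n$ observed variables $V$ and on independent, parentless exogenous variables. Each $v\in V$ has a private noise $u_v$ whose only child is $v$. All other exogenous variables are confounders. We represent them explicitly, as in [4], so a confounder may have any number of children.

The rewards $Y=\{Y_1,\dots,Y_d\}\subseteq V$ are binary and have no children. This corresponds to the main-text setting of [3], whose appendix also allows paths between rewards. An outcome that influences other variables can be represented here as a non-intervenable variable with a reward child. The intervenable variables form a set $X\subseteq V\setminus Y$.

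A structural causal model (SCM) assigns finite domains, exogenous distributions, and a function of its parents to each observed variable. Domains are not fixed in advance, as in the proofs of [3], and a function may ignore some arguments.

We adapt the language of [6]. A **territory** is a set $T$ with $Y\subseteq T\subseteq V$ in which every vertex has a directed path to $Y$ inside $T$. For a territory $T$:

- $T_i$ is the set of vertices with a directed path to $Y_i$ inside $T$, including $Y_i$;
- $\partial_iT$ is the set of observed parents of $T_i$ that lie outside $T$;
- $\partial T=\bigcup_i\partial_iT$ is the **border**.

Every observed parent of $T_i$ lies in $T_i\cup\partial_iT$. Hence
$$
T\subseteq T'\quad\Longrightarrow\quad T_i\subseteq T'_i\ \text{ and }\ \partial_iT\subseteq T'_i\cup\partial_iT'. \tag{1}
$$

For $Z\subseteq X$, let $F(Z)$ be the largest territory disjoint from $Z$. An intervention on $Z$ affects the rewards only through $\partial F(Z)\subseteq Z$. We therefore consider only **minimal intervention sets** (MISs), the sets $W\subseteq X$ with $W=\partial F(W)$. This is the graphical condition of [1, 3]. If $T$ is a territory with $\partial T\subseteq X$, then $F(\partial T)=T$. Thus MISs correspond bijectively to territories with intervenable borders.

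## 3 Pareto Optimality under Partially Shared Randomness

**Definition 1.** A **coin structure** $\mathcal K$ is a family of subsets of $X$, called audiences. A **$\mathcal K$-policy on $W$** chooses a finite-valued random coin for each audience. The coins are independent of one another and of the SCM. The policy sets each $w\in W$ to a function of the coins whose audiences contain $w$.

A coin is **shared** if its audience has at least two members. A set is **$\mathcal K$-coordinated** if some audience contains it. We write $\mu(\pi)\in[0,1]^d$ for the mean reward vector of a policy $\pi$. A policy $\rho$ **dominates** $\pi$ if $\mu(\rho)\ge\mu(\pi)$ coordinatewise, with equality allowed.

The structure $\{X\}$ gives the jointly randomized policies of [3]. Singleton audiences give independent randomization, and disjoint audiences describe separate teams. Audiences may also overlap.

For an illustration, take the graph with edges $Z\to X_j$, $X_j\to Y_1$ and $X_j\to Y_2$ for $j=1,\dots,h$. There are no confounders, so the reductions of [1, 3] keep only $\{X_1,\dots,X_h\}$. Let
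$$
X_j=Z,\qquad Y_1=\prod_jX_j,\qquad Y_2=\prod_j(1-X_j).
$$
Setting the $X_j$ independently, with means $p_j$, gives $\mu_1\mu_2=\prod_jp_j(1-p_j)\le4^{-h}$. One reward therefore has mean at most $2^{-h}$. A fair private coin at $Z$ attains $(1/2,1/2)$, because the graph distributes that coin to all the $X_j$.

**Definition 2.** An MIS $W$ is a **$\mathcal K$-PPOMIS** if, in some SCM, some $\mathcal K$-policy on $W$ is dominated by no $\mathcal K$-policy on any other MIS. We write $\mathcal P_{\mathcal K}$ for the family of these sets.

For $\mathcal K=\{X\}$ this is Definition 2 of [3], and we denote that family by $\mathcal P$. As in that definition, a policy has a fixed target and randomizes its values. A family of MISs is **$\mathcal K$-lossless** if, in every SCM, every $\mathcal K$-policy is dominated by a $\mathcal K$-policy on a member of the family.

## 4 Characterizing the Minimal Intervention Space

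The **policy graph** of $(W,\mathcal K)$ is obtained from $\mathcal G$ by deleting all edges into $W$ and adding, for each $\sigma\in\mathcal K$, a coin vertex with children $\sigma\cap W$. Its **sources** are the exogenous variables and the coins. We write $\mathrm{De}(s)$ for the observed descendants of a source $s$ in this graph.

To replace $W$ by the border of a smaller territory, the learner must imitate the effect of each source on that border. Only some of the resulting correlations matter. For a territory $T$ and a set $R\subseteq V$, define the **overlap graph** on $[d]$ by joining $i\ne j$ whenever
$$
R\cap\partial_iT\cap\partial_jT\ne\varnothing .
$$
For each connected component $I$ with $|I|\ge2$, call
$$
R\cap\bigcup_{i\in I}\partial_iT
$$
a **contested block of $R$ at $T$**. A contested block is nonempty, but it may be a single vertex.

**Definition 3.** Let $W,B$ be MISs, let $\mathcal K,\mathcal L$ be coin structures, and put $T=F(B)$. We call $B$ an **$\mathcal L$-substitute for $(W,\mathcal K)$** if the following hold in the policy graph of $(W,\mathcal K)$.

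- **(S1)** $T\subseteq F(W)$.
- **(S2)** If a source $s$ has a child in $T_i$, then $\mathrm{De}(s)\cap\partial_iT=\varnothing$.
- **(S3)** For every source $s$, every contested block of $\mathrm{De}(s)$ at $T$ is $\mathcal L$-coordinated.

When $\mathcal L=\mathcal K$, we simply call $B$ a **substitute for $W$**.

Every $W$ is a substitute for itself: no exogenous variable reaches $W$ in the policy graph, and a coin reaches $W$ only within its audience. Condition (S2) is the unconfoundedness requirement underlying [3]. Condition (S3) is new, and it is vacuous for $\mathcal L=\{X\}$.

**Theorem 1.** Fix an MIS $W$ and a coin structure $\mathcal K$.

(a) If $B$ is an $\mathcal L$-substitute for $(W,\mathcal K)$, then in every SCM, every $\mathcal K$-policy on $W$ is dominated by an $\mathcal L$-policy on $B$.

(b) There are an SCM, a $\mathcal K$-policy $\pi^*$ on $W$, and $\varepsilon>0$ with the following property. For every $\mathcal L$ and every MIS $B$, if an $\mathcal L$-policy $\rho$ on $B$ satisfies $\mu_i(\rho)\ge\mu_i(\pi^*)-\varepsilon$ for all $i$, then $B$ is an $\mathcal L$-substitute for $(W,\mathcal K)$.

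The main difficulty is that one SCM must defeat all non-substitutes at once. Separate counterexamples cannot simply be averaged, because a rival may lose on one and gain on another. Our model makes two demands of very different strengths. Each reward requires that all reports it receives about a source agree almost always. It also requires that those reports occasionally take a value specific to that reward. On a contested block, these demands force agreement on a nonconstant random value, which requires a common coin.

**Theorem 2.** An MIS $W$ belongs to $\mathcal P_{\mathcal K}$ if and only if it has no substitute other than itself. A family of MISs is $\mathcal K$-lossless if and only if it contains $\mathcal P_{\mathcal K}$.

Since Theorem 1 allows $\mathcal L\neq\mathcal K$, it also compares different levels of coordination.

**Corollary 1.**

(a) We have $\mathcal P\subseteq\mathcal P_{\mathcal K}$ for every $\mathcal K$. An MIS $W$ belongs to $\mathcal P_{\mathcal K}$ for some $\mathcal K$ if and only if it does so for $\mathcal K=\{W\}$.

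(b) Every jointly randomized policy is dominated by a $\mathcal K$-policy, in every SCM, if and only if every contested block of $W$ at $F(W)$ is $\mathcal K$-coordinated for every $W\in\mathcal P$. In that case $\mathcal P_{\mathcal K}=\mathcal P$.

The inclusion-maximal blocks in part (b) thus form the unique least coordination that matches a global coin.

## 5 Computing the Intervention Space

Suppose that at most one coin is shared. Let $S$ be its audience, with $S=\varnothing$ if no coin is shared. Each variable outside $S$ may or may not have a private coin. Algorithm 1 grows a territory by adding only vertices that lie in the territory of every substitute.

> **Algorithm 1: Least substitute for $W$**
>
> Start with $T=Y$. Working in the policy graph of $(W,\mathcal K)$, apply these rules in any order until none applies.
>
> 1. If $b\in\partial T\setminus X$, add $b$ to $T$.
> 2. If a source $s$ has a child in $T_i$ and $b\in\mathrm{De}(s)\cap\partial_iT$, add $b$.
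> 3. If some $\mathrm{De}(s)$ has an uncoordinated contested block $C$ at $T$, pick $b\in C\setminus S$. If $|C|\ge2$ and $b$ has a directed path to every other member of $C$, add $C\setminus\{b\}$. Otherwise add $b$.
>
> Return $\partial T$.

The first case of Rule 3 leaves $b$ on the border because its private coin may still reach the rest of the block through the graph.

**Theorem 3.** If at most one coin is shared, Algorithm 1 returns in polynomial time a substitute $B^*$ for $W$ such that $F(B^*)\subseteq F(B)$ for every substitute $B$. Moreover, $B^*\in\mathcal P_{\mathcal K}$, and $W\in\mathcal P_{\mathcal K}$ if and only if $B^*=W$. If no coin is shared, $\mathcal P_{\mathcal K}$ can be enumerated with polynomial delay.

With two teams, the learner may have to choose which team imitates each source. These choices can encode a truth assignment.

**Theorem 4.** Given $\mathcal G$, $\mathcal K$ and $W$, deciding whether $W\in\mathcal P_{\mathcal K}$ is coNP-complete. This remains true when $d=2$, there are no confounders, $X=V\setminus Y$, $W=\varnothing$, and $\mathcal K$ consists of two disjoint audiences.

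On all these hard instances, $\mathcal P$ consists of the single set $\mathsf{pa}(Y)$.

## 6 Learning with Linear Constraints

Consider the constrained problem of [3, Section 6], restricted to $\mathcal K$-policies. The learner maximizes $\mathbf c^\top\mu(\pi)$ subject to $\mathbf A\mu(\pi)\ge\mathbf b$, where $\mathbf A,\mathbf b,\mathbf c$ are nonnegative. Assume feasibility, and let $\mathrm{OPT}$ be the optimum over all targets. In round $t\le H$, the learner chooses a $\mathcal K$-policy $\pi_t$, observes the realized intervention and rewards, and incurs
$$
r_t=\max\Big\{\big(\mathrm{OPT}-\mathbf c^\top\mu(\pi_t)\big)_+,\ \mathbf 1^\top\big[\mathbf b-\mathbf A\mu(\pi_t)\big]_+\Big\}.
$$
Violations do not cancel across rounds, so alternating between interventions cannot replace a shared coin.

**Proposition 1.** Let $k$ be the number of deterministic interventions with targets in $\mathcal P_{\mathcal K}$, and let $L=\|\mathbf c\|_1+\mathbf 1^\top\mathbf A\mathbf 1$. A learner using only these targets achieves
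$$
\mathbb E\sum_{t\le H}r_t=O\Big(L\sqrt{kH\log(2kdH)}\Big).
$$
For each $W\in\mathcal P_{\mathcal K}$, there is an instance on which every learner confined to the other MISs has regret linear in $H$.

The upper bound uses the optimistic method and analysis of [3]. Its optimization step can be nonconvex here, and we make no claim about its running time.

## 7 Examples

The following families are computed exactly from Algorithm 1. Neither graph has confounders, and all non-reward variables are intervenable.

**A target needed at neither extreme.** Take the edges $X_0\to Y_1$, $X_0\to Y_2$ and $X_0\to X_1\to Y_1$.

| Coins | $\mathcal P_{\mathcal K}$ |
|---|---|
| None | $\{X_0,X_1\},\ \{X_1\},\ \varnothing$ |
| One private coin per variable | $\{X_0,X_1\},\ \{X_0\}$ |
| One global coin | $\{X_0,X_1\}$ |

With private coins, leaving $X_1$ alone is the only way to correlate it with a randomized $X_0$.

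**An exponential gap.** Take the edges $X_0\to Y_1$, $X_0\to Y_2$ and $Z_j\to X_j\to Y_1$ for $j\in[h]$. A global coin requires only $\mathsf{pa}(Y)$. Without coins, the family consists of $\mathsf{pa}(Y)$ and $\mathsf{pa}(Y)\setminus\{X_0\}$.

Now let the only audience be $\{X_0,Z_1,\dots,Z_h\}$. If $X_0\notin W$, the algorithm returns $\mathsf{pa}(Y)\ne W$. If $X_0\in W$, it adds precisely those $X_j$ with $Z_j\in W$. Hence $\mathcal P_{\mathcal K}$ consists of the $2^h$ sets containing $X_0$ and exactly one of $X_j,Z_j$ for each $j$.

## 8 Conclusion

With several rewards, the minimal intervention space depends on who shares randomness with whom. Contested blocks describe this dependence exactly, and the recognition problem becomes hard at the second shared coin. Our results do not cover prescribed small domains, binary rewards that are ancestors of other rewards, or policies that randomize whether to intervene. We leave these extensions open.

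## A Technical Appendices

### A.1 Proof of Theorem 1(a)

Fix an SCM and a $\mathcal K$-policy $\pi$ on $W$. Write $T=F(B)$ and $B_i=\partial_iT$.

*Step 1: Only the laws of the $B_i$ matter.* Let $J_i$ be the set of exogenous variables with a child in $T_i$. Composing the equations in $T_i$ gives $Y_i=\varphi_i(B_i,J_i)$. This identity holds under every intervention on $B$. By (S1), it also holds under $\pi$.

Put $m_i(z)=\mathbb E\,\varphi_i(z,J_i)$. Under a policy on $B$, the vector $B_i$ is independent of $J_i$. The same is true under $\pi$, since by (S2) it is a function of sources outside $J_i$. In both cases the $i$th mean reward is $\mathbb E\,m_i(B_i)$.

*Step 2: Split the sources.* Under $\pi$, each $b\in B$ is a function $f_b$ of the sources that reach it. For each source $s$ and each component $I$ of the overlap graph of $\mathrm{De}(s)$ at $T$, including singleton components, take an independent copy $s^I$ of $s$.

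If $b\in\mathrm{De}(s)$, the nonempty set $\{i:b\in B_i\}$ lies in one component $I(s,b)$. Define
$$
\widetilde b=f_b\big((s^{I(s,b)})_{s:\,b\in\mathrm{De}(s)}\big).
$$
For fixed $i$ and $s$, all vertices of $B_i\cap\mathrm{De}(s)$ read the same copy of $s$. Thus $\widetilde B_i$ has the law of $B_i$ under $\pi$. By Step 1, setting $B$ to $\widetilde B$ achieves $\mu(\pi)$.

*Step 3: Remove uncontested randomness.* A copy $s^{\{i\}}$ is read by no vertex of $B_j$ for $j\ne i$. Replace it by a value that maximizes the conditional expectation of $m_i(\widetilde B_i)$. This does not decrease the $i$th mean and leaves the others unchanged. Do this for all such copies, one at a time.

Each remaining copy is read only within one contested block. By (S3), it can be included in a coin of $\mathcal L$ seen by that whole block. Distinct coins receive disjoint collections of independent copies. The result is an $\mathcal L$-policy on $B$ that dominates $\pi$. ∎

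### A.2 Proof of Theorem 1(b)

We need a quantitative form of the common-source principle [10]. Its proof is the inflation argument of [2, Figure 2], with errors tracked.

**Lemma 1.** Let $\xi_1,\dots,\xi_r$ be functions of independent coins, and suppose that each coin is ignored by at least one $\xi_j$. Suppose the $\xi_j$ are all equal with probability at least $1-\eta$. Then $\Pr(\xi_1\ne\xi_1')\le(r+1)\eta$, where $\xi_1'$ is an independent copy of $\xi_1$.

*Proof.* Assign each coin to an index $j$ that ignores it. Draw a coin vector $\omega^0$, and obtain $\omega^j$ from $\omega^{j-1}$ by resampling the coins assigned to $j$. All $\omega^j$ have the same law, and $\omega^r$ is independent of $\omega^0$. With probability at least $1-(r+1)\eta$, the functions agree on each of these $r+1$ vectors. Since $\xi_j(\omega^{j-1})=\xi_j(\omega^j)$, their common value then never changes. ∎

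*Step 1: The model.* Let $m$ be the number of sources in the policy graph of $(W,\mathcal K)$. Put
$$
q=\max\{d,2\},\qquad p=q^{-m},\qquad \delta=\frac{p^2}{4nd},\qquad \varepsilon=\frac{\delta p}{2}.
$$
Each source carries an independent uniform label in $[q]$. For $v\in V$, let $A_v$ be the set of sources that reach $v$. A non-reward variable $v$ has domain $[q]^{A_v}\cup\{\bot\}$. A value other than $\bot$ is a *record*, which reports one label for each source in $A_v$.

The equations are as follows.

- A variable in $W$ equals $\bot$ unless it is intervened on.
- Any other non-reward variable $v$ reads the labels of its exogenous parents and the values of its observed parents. It outputs $\bot$ if a parent equals $\bot$ or if two inputs disagree about a source. Otherwise it outputs the merged record, which is indexed exactly by $A_v$.
- The reward $Y_i$ forms a value $Z_i$ by the same merging rule. Write $Z_i\equiv i$ if $Z_i$ is a record whose entries all equal $i$. The reward is $0$ if $Z_i=\bot$ and $1$ if $Z_i\equiv i$. Otherwise it is an independent $\mathrm{Ber}(1-\delta)$ variable, supplied by an extra component of $u_{Y_i}$.

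Under any policy,
$$
\mu_i=(1-\delta)\Pr(Z_i\ne\bot)+\delta\Pr(Z_i\equiv i). \tag{2}
$$
The policy $\pi^*$ sets each $w\in W$ to the record of the coins it sees, which is the empty record if it sees none. All reports are then correct, so $\mu_i(\pi^*)\ge1-\delta+\delta p$.

Let $\rho$ be as in the statement, and put $T=F(B)$. Then $\mu_i(\rho)\ge1-\delta+\delta p/2$. By (2), under $\rho$,
$$
\Pr(Z_i=\bot)\le\delta,\qquad \Pr(Z_i\equiv i)\ge p/2\qquad(i\in[d]). \tag{3}
$$

*Step 2: Condition (S1).* If some $w\in W$ lay in $T_i$, it would output $\bot$. This value would propagate inside $T_i$ to $Z_i$, contradicting (3). Thus $T$ avoids $W$, and $T\subseteq F(W)$.

Following the merging rule backward from $Y_i$ now gives a consistency property:

$(\ast)$ If $Z_i\ne\bot$, then every vertex of $\partial_iT$ holds a record that agrees with $Z_i$. Moreover, $Z_i$ reports the true label of every exogenous variable with a child in $T_i$.

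*Step 3: Condition (S2).* Suppose $s$ has a child in $T_i$ and $b\in\mathrm{De}(s)\cap\partial_iT$. By (S1), $s$ is exogenous, so its label is independent of the value that $\rho$ assigns to $b$. By $(\ast)$, the event $Z_i\ne\bot$ requires $b$ to report this label correctly. That has probability at most $1/q\le1/2$, contradicting (3).

*Step 4: Condition (S3).* Let $C$ be a contested block of $\mathrm{De}(s)$ at $T$, with component $I$. For $b\in C$, let $\xi_b$ be the label that $b$ reports for $s$, or $\bot$ if $b=\bot$.

With probability at least $1-d\delta$, no $Z_i$ equals $\bot$. On this event, $(\ast)$ and the connectedness of $I$ show that all the $\xi_b$ are equal.

Choose adjacent $i,j\in I$ and $b_0\in C\cap\partial_iT\cap\partial_jT$. By (3) and $(\ast)$, the variable $\xi_{b_0}$ takes each of the values $i$ and $j$ with probability at least $p/2$. Two independent copies of it therefore differ with probability at least $p^2/2$.

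If $C$ were not $\mathcal L$-coordinated, each coin of $\rho$ would be ignored by some $\xi_b$. Since $|C|+1\le n$, Lemma 1 would give
$$
p^2/2\le nd\delta=p^2/4,
$$
a contradiction. ∎

### A.3 Proof of Theorem 2 and Corollary 1

**Theorem 2.** If $W$ has a substitute $B\ne W$, Theorem 1(a) shows that $W\notin\mathcal P_{\mathcal K}$. Otherwise, the model of Theorem 1(b) witnesses $W\in\mathcal P_{\mathcal K}$.

Passing to a different substitute strictly shrinks the territory. Repeated substitution therefore ends in $\mathcal P_{\mathcal K}$, and Theorem 1(a) shows that this family is lossless. By Definition 2, a family that omits one of its members is not lossless. ∎

**Corollary 1(a).** Given (S1), condition (S2) concerns only exogenous sources and does not depend on the coins. A substitute under $\mathcal K$ is therefore a substitute under $\{X\}$. This gives $\mathcal P\subseteq\mathcal P_{\mathcal K}$.

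For the second claim, it suffices to show that a substitute $B$ for $W$ under $\{W\}$ is a substitute under every $\mathcal K$. Under $\{W\}$, all contested blocks at $F(B)$ lie in $W$. Exogenous sources do not reach $W$, so they have no contested blocks.

Now consider a coin $s$ of $\mathcal K$ with audience $\sigma$. Its descendants are among those of the coin with audience $W$. Each contested block of $\mathrm{De}(s)$ is thus contained in a contested block of that coin, and hence in $\mathrm{De}(s)\cap W\subseteq\sigma$. This proves (S3).

**Corollary 1(b).** In the policy graph of $(W,\{X\})$, only the global coin reaches $W$, and it reaches all of $W$. The block condition therefore says exactly that each $W\in\mathcal P$ is a $\mathcal K$-substitute for $(W,\{X\})$. Sufficiency follows from Theorem 1(a) and the $\{X\}$-losslessness of $\mathcal P$.

For necessity, take $W\in\mathcal P$ and apply Theorem 1(b) to $(W,\{X\})$. By assumption, a $\mathcal K$-policy on some MIS $B$ dominates $\pi^*$. Then $B$ is a $\mathcal K$-substitute for $(W,\{X\})$, and hence also an $\{X\}$-substitute. Theorem 2 forces $B=W$.

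Finally, the block condition makes $\mathcal P$ a $\mathcal K$-lossless family. Thus $\mathcal P_{\mathcal K}\subseteq\mathcal P$, and part (a) gives equality. ∎

### A.4 Proof of Theorem 3

The next lemma describes what happens to a contested block when the territory grows.

**Lemma 2.** Let $T\subseteq T'$ be territories, and let $C\not\subseteq T'$ be a contested block at $T$. Consider a policy graph in which $T'$ satisfies (S2). Let $s$ be a source with a directed path $P_c$ to each $c\in C$. Then every $P_c$ has an observed vertex outside $T'$. If $c'$ denotes the last such vertex, all the $c'$ lie in one contested block of $\mathrm{De}(s)$ at $T'$.

*Proof.* Let $I$ be the component defining $C$, and put $I(c)=\{i\in I:c\in\partial_iT\}$. Call $i$ *inner* if $s$ has a child in $T'_i$, and *outer* if $\mathrm{De}(s)$ meets $\partial_iT'$. By (S2), no index is both.

By (1), $c\in T'_i\cup\partial_iT'$ for each $i\in I(c)$. If all observed vertices of $P_c$ lie in $T'$, they lie in $T'_i$, so every index in $I(c)$ is inner. Otherwise $c'\in\partial_iT'$ for every $i\in I(c)$, so all these indices are outer.

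The second case occurs for some $c$, because $C\not\subseteq T'$. The sets $I(c)$ connect $I$, so it occurs for every $c$. The vertices $c'$ then connect $I$ in the overlap graph of $\mathrm{De}(s)$ at $T'$. ∎

*Step 1: The invariant.* Let $B$ be a substitute for $W$ and put $T'=F(B)$. We show that each rule preserves $T\subseteq T'$. For Rule 1 this follows from (1) and $\partial T'\subseteq X$. For Rule 2 it follows from (1) and (S2).

In Rule 3, a vertex $b\in C\setminus S$ exists because $C$ is nonempty and uncoordinated. The only coordinated set that can contain $b$ is $\{b\}$. Fix paths $P_c$ from $s$ to the members of $C$.

Suppose the rule adds $C\setminus\{b\}$, and some $c\in C\setminus\{b\}$ lies outside $T'$.

- If $b\notin T'$, Lemma 2 puts $b$ and $c$ in one contested block at $T'$. This contradicts (S3).
- If $b\in T'$, then $b\notin W$, so $u_b\to b$ is an edge of the policy graph. The source $u_b$ reaches all of $C$, but its path to $b$ has no observed vertex outside $T'$. This contradicts Lemma 2.

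Suppose instead that the rule adds $b$, and $b\notin T'$. Then $b'=b$. By Lemma 2 and (S3), the set $\{b\}$ is coordinated and $c'=b$ for every $c\in C$. If $|C|=1$, this contradicts the choice of $C$. If $|C|\ge2$, then $b$ lies on every $P_c$, so the rule would have taken its first case.

*Step 2: The output.* Every rule adds at least one border vertex, so $T$ remains a territory and at most $n$ rules are applied. Each application needs only reachability and connected-component computations.

The invariant with $B=W$ gives (S1). At termination, $\partial T\subseteq X$ and (S2) and (S3) hold. Thus $B^*=\partial T$ is a substitute with least territory.

By Theorem 1, substitution is equivalent to domination in every SCM, and is therefore transitive. A substitute for $B^*$ is then a substitute for $W$ whose territory lies in $F(B^*)$, so it equals $B^*$. Theorem 2 gives both membership claims.

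*Step 3: Monotonicity without shared coins.* Suppose no coin is shared. Let $W_1,W_2$ be MISs with $F(W_1)\subseteq F(W_2)$, and let $B$ be a substitute for $W_2$. We claim that the run on $W_1$ stays inside $F(B)$.

Every path used in that run ends in $F(W_1)\cup W_1$. All its observed vertices lie in $F(W_1)$, except that the first may lie in $W_1$. Edges into $F(W_1)$ are present in both policy graphs. The only edge that might be missing from the policy graph of $W_2$ is therefore an initial edge from the private coin of some $w\in W_1\setminus W_2$. In that case, replace the coin by $u_w$.

Paths from a common source thus transfer to paths from a common source, with the same observed vertices. Step 1 applies to the transferred paths, using (S2) and (S3) for $W_2$. Its last case concludes that $b$ lies on each transferred path, and hence on each original path. This proves the claim.

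*Step 4: Enumeration.* For $Z\subseteq X$, let $\tau(Z)$ be the final territory of the run on $\partial F(Z)$. It avoids $Z$, and its border belongs to $\mathcal P_{\mathcal K}$. If $W\in\mathcal P_{\mathcal K}$ and $F(W)$ avoids $Z$, then the run on $W$ ends at $F(W)$, and Step 3 gives $F(W)\subseteq\tau(Z)$.

Now use standard backtracking with an extension test [9]. Process the variables of $X$ in order, placing each in a set $J$ required to lie inside $F(W)$ or a set $Z$ required to lie outside it. A partial assignment extends to some $W\in\mathcal P_{\mathcal K}$ exactly when $J\subseteq\tau(Z)$. A complete extendable assignment determines $F(W)=F(Z)$. Exploring only extendable assignments lists each member once, with $O(n)$ calls to Algorithm 1 between outputs. ∎

### A.5 Proof of Theorem 4

A substitute other than $W$ certifies non-membership and can be checked in polynomial time. The problem is therefore in coNP. For hardness, let $\phi$ be a 3-CNF formula with at least one variable. We construct an instance in which $\varnothing$ has a nonempty substitute exactly when $\phi$ is satisfiable.

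*Step 1: Implications.* An implication $\gamma=(\ell_1,\ell_2,\ell_3)$ stands for $\ell_1\wedge\ell_2\Rightarrow\ell_3$. Include $(\neg a,\neg b,c)$ for each clause $a\vee b\vee c$. Also include $(x,\neg x,\ell)$ for each variable $x$ and each literal $\ell$.

Consider a set of literals that is closed under these implications and meets every pair $\{x,\neg x\}$. It either contains all literals or consists of the true literals of a satisfying assignment. Conversely, the true literals of a satisfying assignment form a closed set.

*Step 2: The instance.* For each variable $x$ and each $\ell\in\{x,\neg x\}$, create the edges
$$
r_x\to a_\ell\to v_\ell,\qquad v_\ell\to Y_1,\qquad v_\ell\to Y_2,\qquad e_\ell\to v_\ell,\qquad e_\ell\to p_\ell\to Y_1 .
$$
For each implication $\gamma=(\ell_1,\ell_2,\ell_3)$, create
$$
v_{\ell_1}\to q^1_\gamma\to Y_1,\qquad v_{\ell_2}\to q^2_\gamma\to Y_2,\qquad g_\gamma\to q^1_\gamma,\qquad g_\gamma\to q^2_\gamma,\qquad g_\gamma\to p_{\ell_3}.
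$$
Let $D_\ell$ consist of $v_\ell$, $p_\ell$, $a_{\neg\ell}$ and the non-reward children of $v_\ell$. One audience is the union of the $D_\ell$ over positive literals, and the other is the union over negative literals. The two audiences are disjoint. The vertices $r_x,e_\ell,g_\gamma$ see no coin.

Take $W=\varnothing$, so that $F(W)=V$ and (S1) is automatic. Call a vertex *common* if it lies in $\partial_1T\cap\partial_2T$. The only sources with children are the private noises, so (S2) and (S3) become:

- **(i)** If $v\in T_i$, no descendant of $v$ lies in $\partial_iT$.
- **(ii)** If $v$ is common or has a common descendant, then all border vertices among $v$ and its descendants lie in one audience.

They imply a third property:

- **(iii)** If a coinless vertex has a child in $T_1$ and a child in $T_2$, possibly the same child, then it and all its descendants lie in $T$.

Indeed, (ii) keeps such a vertex off the border, so it lies in $T_1\cap T_2$. If a path from it to $Y_i$ left $T$, the last vertex outside $T$ would violate (i). Every descendant lies on a path from it to a reward.

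*Step 3: A substitute gives an assignment.* Let $B\ne\varnothing$ be a substitute. Put $T=F(B)$ and $\Lambda=\{\ell:v_\ell\in T\}$.

If $\ell\in\Lambda$, then (iii) puts $e_\ell$ and all its descendants in $T$. These include $p_\ell$ and the children of $v_\ell$.

Conversely, suppose $p_\ell\in T$ but $\ell\notin\Lambda$. Then $v_\ell$ is common, and $e_\ell$ lies in $T_1$ or in $\partial_1T$. The first possibility violates (i), and the second violates (ii). Hence $p_\ell\in T$ implies $\ell\in\Lambda$.

The set $\Lambda$ meets every pair $\{x,\neg x\}$. Otherwise $r_x$ would have common descendants $v_x,v_{\neg x}$ in different audiences.

The set $\Lambda$ is also closed. If $\ell_1,\ell_2\in\Lambda$, then $q^1_\gamma\in T_1$ and $q^2_\gamma\in T_2$. By (iii), $g_\gamma$ and $p_{\ell_3}$ lie in $T$, so $\ell_3\in\Lambda$.

Finally, suppose $\Lambda$ contains all literals. The preceding arguments put all vertices of types $v,e,p,q,g$ in $T$. For each $x$, at least one of $a_x,a_{\neg x}$ lies in $T$, since otherwise they would be common descendants of $r_x$ in different audiences. Then (iii) puts $r_x$ and both its children in $T$. Thus $T=V$ and $B=\varnothing$, a contradiction. By Step 1, $\phi$ is satisfiable.

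*Step 4: An assignment gives a substitute.* Fix a satisfying assignment. Let $T$ consist of the following vertices and all their descendants:

- $e_\ell$, for every true literal $\ell$;
- $g_\gamma$, for every $\gamma$ whose literals $\ell_2$ and $\ell_3$ are both true.

This set contains $Y$ and is closed under descendants, so it is a territory satisfying (i). It contains no $r_x$ or $a_\ell$. Each of $e_\ell,v_\ell,p_\ell$ lies in $T$ exactly when $\ell$ is true. Also, $q^2_\gamma\in T$ exactly when $\ell_2$ is true, and $q^1_\gamma\in T$ exactly when $\ell_1$ is true or $g_\gamma\in T$.

No $g_\gamma$ is common. If one were, then $\ell_2$ and at least one of $\ell_1,\ell_3$ would be true. Closure would make $\ell_3$ true, putting $g_\gamma$ in $T$. The common vertices are therefore exactly $v_\ell$ and $a_{\neg\ell}$ for the false literals $\ell$.

Let $\ell$ be the false literal of $x$. The vertices $v_\ell$, $a_{\neg\ell}$ and their observed ancestors are all among $r_x$, $e_\ell$ and the descendants of these two vertices. The border vertices in that collection all lie in $D_\ell$, and hence in one audience. This proves (ii). Thus $\partial T$ is a substitute, and it is nonempty because it contains $v_\ell$. ∎

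### A.6 Proof of Proposition 1

*Upper bound.* Let $N_W$ be the number of assignments to $W$. By Carathéodory's theorem, applied to one coin at a time, each coin of a policy on $W$ can be reduced to at most $N_W$ values without changing the law of the assignment. The set of such laws is therefore compact, and the maxima below are attained. By Theorem 2 and the nonnegativity of $\mathbf A$ and $\mathbf c$, some optimal policy has its target in $\mathcal P_{\mathcal K}$.

Play each of the $k$ interventions once. Afterwards, let $N_a(t)$ be the number of earlier plays of $a$, and add
$$
\beta_a(t)=\sqrt{\frac{\log(2kdH^2)}{2N_a(t)}}
$$
to each of its empirical means. Solve the constrained problem with these optimistic means over the $\mathcal K$-policies on $\mathcal P_{\mathcal K}$. If it is infeasible, play any of the $k$ interventions.

By Hoeffding's inequality and a union bound, with probability at least $1-1/H$, every optimistic mean exceeds the true mean by an amount in $[0,2\beta_a(t)]$. On this event the optimal policy is feasible for the optimistic problem. Hence
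$$
r_t\le2L\,\mathbb E\big[\beta_{a_t}(t)\mid\text{history}\big],
$$
where $a_t$ is the realized intervention. Along every trajectory, $\sum_{k<t\le H}N_{a_t}(t)^{-1/2}\le2\sqrt{kH}$.

Feasibility implies $r_t\le L$ in every round. Initialization and the failure event thus contribute at most $L\min\{k,H\}+L$. Taking expectations proves the bound.

*Lower bound.* Use the model of Theorem 1(b), with $\mathbf A$ the identity matrix, $\mathbf b=\mu(\pi^*)$ and $\mathbf c=0$. By Theorem 2, no MIS other than $W$ is a substitute. Every $\mathcal K$-policy on another MIS therefore violates some constraint by more than $\varepsilon$, and the regret is at least $\varepsilon H$. ∎
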